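# The Price of Compositionality in Decision Tree Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the pruning of decision trees that may depend on the training sample and whose predicates have codes of varying length. From $m$ examples, structural risk minimization competes with every $n$-bit pruning to within $O(\sqrt{n/m})$, for all $n$ at once. We show that no deterministic local pruning algorithm has such a guarantee, even with $\sqrt{n/m}$ replaced by any function of $n/m$ that tends to zero with its argument. Here "local" means that the decision at a node uses only $m$, the path to the node, its subtree and the examples reaching it. An extra factor $O(\sqrt{\log n})$ suffices for a local algorithm, and a factor $o(\sqrt{\log n})$ does not. The same holds for generalization bounds that are compositional at every node.

## 1 Introduction

A decision tree grown on a sample usually over-fits it, and the usual remedy is to prune. Pruning can be justified by Occam's razor. If each tree $T$ has a prefix-free description of $|T|$ bits then, with probability at least $1-\delta$ over a sample of size $m$, the true and empirical error rates satisfy the following [McA98].

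$$\forall T\quad \epsilon(T)\le\hat\epsilon(T)+\sqrt{\frac{(\ln 2)|T|+\ln(1/\delta)}{2m}}\qquad(1)$$

Structural risk minimization (SRM) selects the pruning that minimizes the right side of (1). Its error rate is within $O(\sqrt{|T'|/m})$ of that of every pruning $T'$. However, the square root ties the parts of the tree together, whereas many pruning algorithms treat each subtree as a separate problem.

Mansour and McAllester [MM00] call a bound *compositional* if it can be minimized by optimizing the left and right subtrees independently. They prove a bound that separates over the subtrees hanging from a "root fragment". When the fragment is small their bound is not much larger than (1), so compositionality near the root is almost free. We ask whether it remains free when it is required at every node.

Two earlier approaches work at every node, and both pay for depth. Kearns and Mansour [KM98] give a local bottom-up pruning algorithm whose guarantee is weaker than that of SRM by a factor that grows with the depth of the best pruning. Scott and Nowak [SN06] use a penalty that is a sum over leaves, each charged for its whole path, as is the bound of [MM00] when the fragment is the entire tree. Other bounds, such as those of Golea et al. [GBLM97] and Xu, Ghosh and Tan [XGT26], treat the tree as a whole. These upper bounds leave open whether locality must cost anything.

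Locality has also been studied in statistics. Biau and Devroye [BD13] show that trees built from purely local decisions can be consistent. Xu, Cai and Tan [XCT26] show that one particular stopping rule, minimum leaf size, fails to adapt to local smoothness. Closest in spirit to our result is the theorem of Cai [Cai08] that coordinate-by-coordinate estimators in the Gaussian sequence model pay a logarithmic price for adaptation. We know of no earlier lower bound separating all local pruning algorithms from SRM.

We show that locality replaces $|T'|$ by $|T'|\log|T'|$ in the guarantee of SRM. The loss is most visible on noise-free data. Suppose that a local algorithm always competes with prunings of $m^{2/3}$ bits to within $m^{-\gamma}$, for some fixed $\gamma>0$. Then there is a tree of $O(m/\log m)$ bits, with true error rate zero, that it prunes to a tree with error rate at least $1/2-o(1)$. Formula (1) certifies that the original tree has error rate $o(1)$. Our lower bounds are for deterministic algorithms, and they use the freedom in the model of [MM00] to give predicates very different code lengths.

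To see the idea, consider a tree with $J$ levels, each costing $b$ bits and each lowering the error rate by a little less than $\sqrt{b/m}$. The total gain, about $J\sqrt{b/m}$, far exceeds the total penalty $\sqrt{Jb/m}$. But the gain of any one level could be due to over-fitting. We arrange that what a bottom node sees also occurs in a second problem, where its split is harmful and must be removed. Once the bottom level is removed the same reasoning applies to the level above it, and so on up to the root.

Section 3 states the lower bound and Section 4 proves it. Section 5 gives a compositional bound and a local algorithm that match it.

## 2 Model and Preliminaries

We use the model of [MM00]. Let $D$ be a distribution on $\mathcal X\times\{0,1\}$ and let $S$ be a multiset of $m$ independent draws from $D$. Let $\mathcal H$ be a class of predicates on $\mathcal X$ with a prefix-free code, in which $B$ has length $|B|$. An internal node $v$ with predicate $B_v$ has *cost* $\|v\|=|B_v|+3$. Trees have a prefix-free code with $|T|=2+\sum_v\|v\|$. Logarithms written $\log$ are binary.

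For a node $v$ we let $A_v$ be the sequence of tests and outcomes leading to $v$, $T_v$ the subtree at $v$, and $S_v$ the part of the sample reaching $v$. The part of the sample following a path $A$ is $S_A$. We write $T(\mathcal H,S)$ for the set of trees in which every $S_v$ is nonempty. A *pruning* of $T$ is obtained by replacing some subtrees, possibly single leaves, by leaves with arbitrary labels.

A *local pruner* $P$ assigns to each node one of the decisions 0, 1 or, at an internal node, "keep". The decision is a deterministic function of the *view* $(A_v,T_v,S_v)$. This function may depend on $m$, on $\mathcal H$ and on the code, and there is no limit on computation. The output $P(T,S)$ ends each path at its first node with decision 0 or 1, and uses that label. Since a node can recompute the decisions of its descendants, bottom-up algorithms are included. Examples are the algorithm of [KM98] and cost-complexity pruning [BFOS84] with its parameter fixed in advance.

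For $n\ge2$, the *regret* $\mathrm{reg}_P(n,m)$ is the infimum of the numbers $r$ with the following property. For every coded class $\mathcal H$ and every $D$, with probability at least $1/2$,

$$\epsilon(P(T,S))\le\epsilon(T')+r$$

for all $T\in T(\mathcal H,S)$ and all prunings $T'$ of $T$ with $|T'|\le n$. Formula (1) also holds with $\epsilon$ and $\hat\epsilon$ exchanged, by the same proof. So SRM has regret $O(\sqrt{n/m})$.

We call a function $h(T,S)$ *fully compositional* if there are real functions $h_A(U,S_A)$, one for each path $A$, with two properties. First, $h_A=h$ for the empty path. Second, for fixed $A$, $B$ and $S_A$, the value $h_A(\mathtt{IF}(B,U_1,U_0),S_A)$ is a nondecreasing function of the two numbers

$$h_{A\wedge B}(U_1,S_{A\wedge B})\quad\text{and}\quad h_{A\wedge\neg B}(U_0,S_{A\wedge\neg B}).$$

These functions may depend on $m$ and on the coded class. This imposes the notion of [MM00] at every node, in a monotone form that survives restriction to the prunings of a given tree. It also lets each subproblem depend on its path. Such an $h$ is minimized over prunings by a local pruner, which at each node takes the best of the two possible leaves and the join of the children's minimizers.

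We need two standard tools. A *Poisson sample with intensity $\mu$*, for a measure $\mu$ on a finite set, is a multiset whose multiplicities are independent Poisson variables with means given by $\mu$. Distances between distributions are in total variation.

**Lemma 1** *If $\mathcal X$ is finite and $D(E)=p$, then the part of $S$ lying in $E$ is within distance $p$ of a Poisson sample with intensity $mD|_E$.*

**Proof:** Given their sizes, the two multisets have the same distribution. The binomial distribution with parameters $m,p$ is within distance $p$ of the Poisson distribution with mean $mp$ [BH84]. $\square$

**Lemma 2** *Let $X_1,\ldots,X_m\in[-1,1]$ be i.i.d. with mean $\mu$, and let $0<\lambda\le1/2$. With probability at least $1-e^{-t}$,*

$$\sum_i(\mu-X_i)\le\lambda\sum_iX_i^2+t/\lambda .$$

**Proof:** As in [CMS07] we use $e^{x-x^2}\le1+x$ for $x\ge-1/2$. It gives $E\exp(-\lambda X_i-\lambda^2X_i^2)\le1-\lambda\mu\le e^{-\lambda\mu}$. Multiply over $i$ and apply Markov's inequality. $\square$

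## 3 Main Theorem

The main theorem says that every local pruner either loses to a very small pruning or destroys a good tree.

**Theorem 3** *Let $J\ge5$ be an integer, let $2^{50J}\le s\le m$, and put $\sigma=\sqrt{s/m}$. There are a finite set $\mathcal X$ and a coded class $\mathcal H$ such that every local pruner $P$ satisfies at least one of the following.*

*(a) There are a distribution $D$ and a tree $T'$ with $|T'|\le2\sqrt s\log s$ such that, with probability at least $0.9$, some $T\in T(\mathcal H,S)$ has $T'$ as a pruning and satisfies*

$$\epsilon(P(T,S))\ge\epsilon(T')+100^{-J}\sigma .$$

*(b) There are a distribution $D$ and a tree $T$ with $|T|\le101s/J$ and $\epsilon(T)\le(1-\sigma)/2$ such that, with probability at least $0.9$, we have $T\in T(\mathcal H,S)$ and*

$$\epsilon(P(T,S))\ge\epsilon(T)+\left(\frac12-\frac2J\right)\sigma .$$

The constants have not been optimized, and the result should be read asymptotically. We defer the proof to Section 4 and first draw its consequences.

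**Corollary 4** *There are absolute constants $c_0,s_0>0$ such that every local pruner $P$ has the following properties.*

1. *There is no function $\psi$ with $\psi(t)\to0$ as $t\to0$ such that $\mathrm{reg}_P(n,m)\le\psi(n/m)$ for all $n$ and $m$.*
2. *Whenever $s_0\le s\le m$, some $n\in[\sqrt s,s]$ satisfies $\mathrm{reg}_P(n,m)\ge c_0\sqrt{(n\log n)/m}$.*
3. *Fix $\gamma>0$. If $m$ is large and $\mathrm{reg}_P(m^{2/3},m)\le m^{-\gamma}$, then for some $\mathcal H$ and $D$ there is a tree $T$ with $\epsilon(T)=0$ and $|T|=O_\gamma(m/\log m)$ such that $\epsilon(P(T,S))\ge1/2-O_\gamma(1/\log m)$ with probability at least $0.9$.*

**Proof:** For part 1, take $s=m$ and fix $J\ge5$ with $\psi(101/J)<0.1$. This excludes (b). Then (a) gives $\psi(2(\log m)/\sqrt m)\ge100^{-J}$ for all large $m$, a contradiction.

For part 2, take $J=\lfloor(\log s)/50\rfloor$, so that $100^{-J}\ge s^{-1/7}$. In case (a) put $n=2\sqrt s\log s$. The regret is at least $\sqrt{s^{5/7}/m}$, which exceeds $\sqrt{n^{4/3}/m}$ for large $s$. In case (b) put $n=101s/J$. The regret is at least $0.1\sqrt{nJ/(101m)}$.

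For part 3, take $s=m$ and $J=\lfloor\min(\gamma/7,1/50)\log m\rfloor$. Then $100^{-J}>m^{-\gamma}$, which excludes (a), and (b) is the claim. $\square$

The corollary applies to bounds as well as algorithms. Let $h$ be fully compositional. Suppose that for every $\mathcal H$ and $D$, with probability at least $3/4$, we have $\epsilon(T)\le h(T,S)$ for all $T\in T(\mathcal H,S)$. Suppose also that $h(T,S)\le\hat\epsilon(T)+r(n,m)$ for all such trees with $|T|\le n$. The local pruner minimizing $h$ satisfies $h(P(T,S),S)\le h(T',S)$ for every pruning $T'$. The reverse form of (1), with $\delta=1/4$, then gives

$$\mathrm{reg}_P(n,m)\le r(n,m)+\sqrt{n/m}.\qquad(2)$$

So $r$ cannot be a function of $n/m$ that tends to zero with its argument, and it cannot be $o(\sqrt{\log n})\sqrt{n/m}$. In particular, no valid fully compositional bound stays within a constant factor of the penalty in (1).

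Finally, a lower bound must involve more than one size, as Theorem 3 does. If a single $n$ is known in advance, then $\sqrt{|T|/m}\le|T|/\sqrt{nm}+\sqrt{n/m}$, and cost-complexity pruning has regret $O(\sqrt{n/m})$ at that $n$. What a local pruner cannot do is compete at all sizes simultaneously.

## 4 Proof of Main Theorem

Throughout this section $J$, $s$, $m$ and $P$ are fixed. Put $d=\lfloor(\log s)/2\rfloor$ and $k=2^d$. Then

$$d\ge25J,\qquad\sqrt s/2<k\le\sqrt s,\qquad3d^22^J\le k^{1/4}.\qquad(3)$$

**The skeleton.** The *skeleton* is the complete binary tree of height $J$. Its nodes are bit strings, its root is $\emptyset$, and the children of $u$ are $u0$ and $u1$. Leaves have height 0. Define

$$\xi=\frac{\sigma2^{-J}}{J(J+3)},\qquad g_j=\xi j2^j,\qquad e_0=(1-\sigma)2^{-J-1},\qquad e_j=2e_{j-1}+g_j .$$

Here $e_j$ will be the error of the best constant at a node of height $j$, and $g_j$ the gain from splitting that node. Solving the recurrence gives

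$$e_j=2^j\left(e_0+\xi\frac{j(j+1)}2\right),\qquad g_J=\frac\sigma{J+3},\qquad e_J=\frac12-g_J.\qquad(4)$$

Each node $u$ has a majority label $y_u$ and a surplus $\Delta_u$. The root has $y_\emptyset=0$ and $\Delta_\emptyset=2g_J$. If $u$ has height $j\ge1$, we set

$$y_{u0}=y_u,\quad\Delta_{u0}=\Delta_u+g_j,\qquad y_{u1}=1-y_u,\quad\Delta_{u1}=g_j .$$

The label masses of a node of height $j$ are $p_u(y_u)=e_j+\Delta_u$ and $p_u(1-y_u)=e_j$. At the root they sum to 1.

We also define a *spurious* split of each internal node $u$, by moving mass $2g_j$ of label $y_u$ from one child to the other:

$$p'_{u0}(y_u)=p_{u0}(y_u)-2g_j,\qquad p'_{u1}(y_u)=p_{u1}(y_u)+2g_j .$$

For the other label we put $p'_{uc}(1-y_u)=p_{uc}(1-y_u)$, where $c\in\{0,1\}$.

**Lemma 5** *Let $u$ have height $j\ge1$. Then $p_{u0}+p_{u1}=p'_{u0}+p'_{u1}=p_u$. For both values of $c$ we have $p'_{uc}(y_u)\ge p'_{uc}(1-y_u)+g_j$. Moreover,*

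$$\chi_u:=\sum_c\frac{(p_{uc}(y_u)-p'_{uc}(y_u))^2}{p'_{uc}(y_u)}\le64\cdot2^{j-J}\frac{\sigma^2}{J^2}.$$

**Proof:** The first claim follows from $e_j=2e_{j-1}+g_j$. We have $\Delta_u\ge2g_j$, by definition at the root and because $\Delta_u\ge g_{j+1}$ elsewhere. Under $p'$ the label $y_u$ leads by $\Delta_u-g_j$ in $u0$ and by $g_j$ in $u1$. This is the second claim.

Both denominators in $\chi_u$ are at least $e_{j-1}+g_j\ge e_j/2$, so $\chi_u\le16g_j^2/e_j$. By (4),

$$2^{-j}\frac{g_j^2}{e_j}=\frac{\xi^2}{e_0/j^2+\xi(1+1/j)/2},$$

which increases with $j$. It remains to note that $g_J\le\sigma/J$ and $e_J\ge1/4$. $\square$

**Instances and predicates.** For each internal skeleton node $w$, of height $j$, an instance has $d$ *key bits* and $2^{b_j}$ *candidate bits* $z_{w,i}$, where

$$b_j=\left\lceil100\cdot2^{j-J}\frac s{kJ^2}\right\rceil+2d .$$

The class $\mathcal H$ consists of these coordinates. A code word has $J$ bits naming $w$, one bit for the kind of coordinate, and $d$ or $b_j$ bits for its position. Thus a test of a key bit costs at most $2d$, and a test of a candidate bit costs at most

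$$100\cdot2^{j-J}\frac s{kJ^2}+3d.\qquad(5)$$

**Trees.** A *setting* $\theta$ gives each internal skeleton node $w$ a key $\kappa_w\in\{0,1\}^d$ and the index $i_w$ of one candidate bit. The *narrow gate* for $w$ is a chain that tests the key bits of $w$ in order. It sends an instance to a leaf labeled 0 at its first disagreement with $\kappa_w$. The *wide gate* for $w$ is the complete tree that tests the same bits in the same order, and it has one exit for each of the $k$ keys. A path through a gate does not reveal whether the gate is narrow or wide.

We define a tree $G_u(\theta)$ for each skeleton node $u$. If $u$ is a leaf, this is a leaf labeled $y_u$. Otherwise it tests $z_{u,i_u}$ and on outcome $c$ continues with $G_{uc}(\theta)$, preceded by the narrow gate for $uc$ when $uc$ is internal. The tree $G_\emptyset(\theta)$ has $N=2^J+d(2^J-2)\le2d2^J$ leaves. Let $A_u(\theta)$ be the path that passes a gate for $\emptyset$ with key $\kappa_\emptyset$ and then descends in $G_\emptyset(\theta)$ to the root of $G_u(\theta)$.

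**Measures.** Let $M_u(\theta)$ be the measure on examples in which label $y$ has mass $p_u(y)$ and, given $y$, all coordinates are independent with the following distributions.

- The key bits of every $w$ equal $\kappa_w$.
- If $w$ is a proper ancestor of $u$, then $z_{w,i_w}$ takes the value leading toward $u$.
- For every other $w$, the bit $z_{w,i_w}$ equals $c$ with probability $p_{wc}(y)/p_w(y)$.
- Each $z_{w,i}$ with $i\ne i_w$ equals $c$ with probability $p'_{wc}(y)/p_w(y)$.

The restriction of $M_u(\theta)$ to $z_{u,i_u}=c$ is $M_{uc}(\theta)$. For internal $u$, define $M'_u(\theta)$ in the same way, except that $z_{u,i_u}$ also follows the last rule. Then $M'_u(\theta)$ does not depend on $i_u$, and every candidate bit of $u$ gives the spurious split.

To keep all leaves nonempty we give each leaf a *marker* example, carrying the label of the leaf. Its instance is read from the full path to the leaf. Each tested key bit takes the required value. If the path tests a candidate bit of $w$, then all candidate bits of $w$ take the required value. The remaining bits are 0. A marker reaches its leaf and does not depend on any index $i_w$.

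Each marker will have probability at least $\tau=3d/m$. Put $\beta=kN\tau$. By (3) and $k^2\le s\le\sigma m$,

$$\beta\le2\sigma k^{-3/4}\le\tfrac12\,100^{-J}\sigma.\qquad(6)$$

Our trees will have at most $kN\le k^2$ leaves. So the sample contains every marker, and the tree lies in $T(\mathcal H,S)$, except with probability at most $k^2e^{-3d}\le1/k$.

Let $L_u(\theta)$ put mass $\tau$ on the marker of each leaf of $G_u(\theta)$, when that tree is placed at the end of $A_u(\theta)$. The *reference view* at $u$ is the random view

$$V_u=(A_u(\theta),\,G_u(\theta),\,\Pi),$$

where $\theta$ is uniform and $\Pi$ is a Poisson sample with intensity

$$m\left(\frac{1-\beta}kM_u(\theta)+L_u(\theta)\right).\qquad(7)$$

Restricting (7) to the examples that reach $G_{uc}(\theta)$ gives the same formula with $uc$ in place of $u$. Hence a reference view at $u$ induces reference views at $u0$ and $u1$.

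The next lemma says that a suitably chosen spurious split looks like a real one. Its proof is the usual second moment argument for a mixture of alternatives (see [IS03]).

**Lemma 6** *Fix an internal node $u$ and all of $\theta$ except $i_u$. Let $Q_i$ be the distribution of a Poisson sample with intensity (7) when $i_u=i$. Let $Q$ be the distribution obtained with $M'_u$ in place of $M_u$. There is a randomized rule that chooses $i$ from $\Pi\sim Q$ so that $(i,\Pi)$ is within distance $1/(2k)$ of a pair in which $i$ is uniform and $\Pi\sim Q_i$.*

**Proof:** Let $\bar Q$ be the average of the $Q_i$. Choose $i$ from its conditional distribution given $\Pi$ in the second pair, and arbitrarily where this is undefined. The distance between the pairs is then the distance between $Q$ and $\bar Q$. The term $L_u$ adds an independent sample whose distribution does not depend on $i$. This cannot increase the distance, so we may omit it.

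The two intensities have equal total mass. Hence the likelihood ratio of $Q_i$ to $Q$ is

$$\Lambda_i=\prod_{\langle x,y\rangle\in\Pi}\frac{p_{uc}(y)}{p'_{uc}(y)},\qquad\text{where }c=z_{u,i}(x).$$

Under $Q$, given the number of examples and their labels, the $\Lambda_i$ are independent with mean 1. They are therefore uncorrelated. A Poisson sample with intensity $\mu$ satisfies $E\prod\phi=\exp\int(\phi-1)\,d\mu$. If $u$ has height $j$, then Lemma 5 gives

$$E\Lambda_i^2=\exp\left(\frac{(1-\beta)m\chi_u}k\right)\le\exp\left(64\cdot2^{j-J}\frac s{kJ^2}\right)\le\frac{2^{b_j}}{k^2}.$$

So the average $\bar\Lambda$ of the $2^{b_j}$ ratios has variance at most $k^{-2}$. The distance is $\frac12E|\bar\Lambda-1|\le1/(2k)$. $\square$

We now turn to the pruner. Given a view at $u$, of height $j$, its decisions inside $G_u(\theta)$ define a pruning of that tree, which we call the *local output*. The local output assigns a label to each skeleton leaf below $u$. We call it *flat* if these labels are all equal. Let $\mathrm{err}_u$ and $\mathrm{err}'_u$ be the masses of the examples it misclassifies under $M_u(\theta)$ and $M'_u(\theta)$. Both measures send all their mass to skeleton leaves, so these numbers depend only on the assigned labels. Define

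$$Z_u=\begin{cases}0&\text{if the local output is flat,}\\ g_j+Z_{u0}+Z_{u1}&\text{otherwise,}\end{cases}\qquad\qquad\rho_u=\min(g_j,\ \mathrm{err}'_u-e_j).$$

Here $Z_{u0}$ and $Z_{u1}$ are computed from the induced views, and $\rho_u$ is defined only for internal $u$. The first quantity bounds what the pruner gains when the split at $u$ is real. The second is a lower bound on what it loses when the split is spurious.

**Lemma 7** *For every view at $u$ we have $0\le Z_u\le\sigma/2$ and $\mathrm{err}_u\ge e_j-Z_u$. If $u$ is internal, then $|\rho_u|\le\sigma$ and*

$$Z_u\le\rho_u+18(Z_{u0}+Z_{u1}).\qquad(8)$$

**Proof:** Induction on $j$ gives $Z_u\le e_j-2^je_0$, which is at most $\sigma/2$ by (4).

A flat output has $\mathrm{err}_u\ge e_j$. An output that is not flat keeps the root of $G_u(\theta)$. On side $c$ it is either cut inside the gate, and so constant on the skeleton leaves, or it agrees there with the local output at $uc$. By induction its error on that side is at least $e_{j-1}-Z_{uc}$. Adding the two sides gives $\mathrm{err}_u\ge e_j-Z_u$.

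Given the label and $z_{u,i_u}$, the other coordinates have the same distribution under $M_u$ and $M'_u$. The two measures therefore differ by moving mass $2g_j$, and $\mathrm{err}'_u\ge\mathrm{err}_u-2g_j$. It follows that

$$-Z_u-2g_j\le\rho_u\le g_j,\qquad(9)$$

and so $|\rho_u|\le\sigma$.

To prove (8), put $W=Z_{u0}+Z_{u1}$ and consider three cases.

If the output is flat, then $\mathrm{err}'_u\ge e_j$, so $Z_u=0\le\rho_u$.

Suppose it is not flat and $W=0$. Then each side receives a constant label, and the two labels differ. Labeling both sides $y_u$ has error $e_j$ under $M'_u$. By Lemma 5, changing either side adds at least $g_j$. Hence $\rho_u=g_j=Z_u$.

Suppose it is not flat and $W>0$. Then $j\ge2$ and $W\ge g_{j-1}\ge g_j/4$. By (9), $Z_u-\rho_u\le2Z_u+2g_j=4g_j+2W\le18W$. $\square$

**Proof of Theorem 3:** Put $\eta=8\cdot100^{-J}\sigma$. We write $E\rho_u$ and $EZ_u$ for expectations under the reference view.

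*Case 1: some internal $u$ has $E\rho_u>\eta$.* We prove (a). Let $j$ be the height of $u$.

Call a *history* a choice of $\kappa_w$ and $i_w$ for all proper ancestors $w$ of $u$, together with the last bit of $\kappa_u$. Fix a history given which the expectation of $\rho_u$ exceeds $\eta$. Let $K$ be the set of the $k/2$ keys with the chosen last bit. For $a\in K$, let $\mu_a$ be the expectation of $\rho_u$ given the history and $\kappa_u=a$. The average $\bar\mu$ of the $\mu_a$ exceeds $\eta$. Draw independent settings $\theta^a$, each uniform given the history and $\kappa_u=a$.

The tree $T$ begins with the path determined by the history, down to the start of the gate for $u$. Every branch off this path is a leaf labeled 0. Next comes the *wide* gate for $u$. At each exit $a\in K$ we place $G_u(\theta^a)$, with its index $i_u$ still to be chosen. At the sibling exit we place a *mirror leaf* labeled $1-y_u$. There are at most $(k/2)(N+1)+J(d+1)\le kN$ leaves.

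Let $T'$ be the pruning that replaces each $G_u(\theta^a)$ by a leaf labeled $y_u$. It depends only on the history. By (3) and (5),

$$|T'|\le2+2Jd^2+\left(\frac{200s}{kJ^2}+3dJ\right)+2dk\le(17+\log s)\sqrt s\le2\sqrt s\log s .$$

Define $D_0$ as follows. For each $a\in K$ include the measure $M'_u(\theta^a)/k$. Also, for each $y$, put mass $(1-p_u(y))/k$ with label $y$ on the marker instance of the mirror leaf next to exit $a$. Each pair of sibling exits then has mass $1/k$ of each label, so $D_0$ is a probability distribution. Let $D$ be $(1-\beta)D_0$ plus mass $\tau$ on every marker, with any remaining mass placed on the marker of one mirror leaf. This distribution does not depend on the unchosen indices.

Now draw $S$ from $D$. At each exit $a\in K$, choose the index by applying the rule of Lemma 6, with independent randomness, to the examples reaching that exit. Let $\rho^a$ be the value of $\rho_u$ on the resulting view, and let $\bar\rho$ be the average of the $\rho^a$.

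Each exit in $K$ has probability at most $(1-\beta)/k+N\tau=1/k$. Apply Lemma 1 to the union of two exits $a\ne a'$, and then Lemma 6 to each. The two views are jointly within distance $3/k$ of independent reference views, conditioned on the history and on the keys $a$ and $a'$. Since $|\rho^a-\mu_a|\le2\sigma$,

$$E(\rho^a-\mu_a)(\rho^{a'}-\mu_{a'})\le24\sigma^2/k .$$

The diagonal terms contribute at most $8\sigma^2/k$ to $E(\bar\rho-\bar\mu)^2$, which is therefore at most $32\sigma^2/k$. Markov's inequality and (3) give

$$\Pr[\bar\rho<\eta/2]\le\frac{128\sigma^2}{k\eta^2}=\frac{2\cdot10^{4J}}k<0.01 .$$

We compare $P(T,S)$ with $T'$ under $D_0$, one pair of sibling exits at a time. The error of $T'$ on a pair is

$$\frac{e_j+1-p_u(y_u)}k=\frac{1-\Delta_u}k .$$

If $P$ cuts at a proper ancestor of exit $a$, then it gives both exits one label and has error $1/k$. Its excess on the pair is $\Delta_u/k\ge g_j/k\ge\rho^a/k$. Otherwise it uses the local output at exit $a$. Since $T'$ labels the mirror leaf optimally, the excess is again at least $\rho^a/k$.

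The total excess under $D_0$ is thus at least $\bar\rho/2$. When $\bar\rho\ge\eta/2$, formula (6) gives

$$\epsilon(P(T,S))-\epsilon(T')\ge(1-\beta)\frac\eta4-\beta\ge100^{-J}\sigma .$$

This event and $T\in T(\mathcal H,S)$ hold together with probability greater than $0.9$. By averaging, we can fix the settings $\theta^a$, and hence $D$, so that this remains true. This proves (a).

*Case 2: every internal $u$ has $E\rho_u\le\eta$.* We prove (b). Induced views are reference views, so we may take expectations in (8) and iterate up from the leaves. This gives

$$EZ_\emptyset\le\eta(1+36+\cdots+36^{J-1})\le\frac8{35}(0.36)^J\sigma\le0.007\,\frac\sigma J,$$

where the last step uses $J\ge5$.

For each $a\in\{0,1\}^d$, draw an independent setting $\theta^a$, uniform given $\kappa_\emptyset=a$. Let $T$ be the wide gate for $\emptyset$ with $G_\emptyset(\theta^a)$ at exit $a$, and let

$$D=\sum_a\left(\frac{1-\beta}kM_\emptyset(\theta^a)+L_\emptyset(\theta^a)\right).$$

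Every exit has probability $1/k$. The markers are classified correctly, so

$$\epsilon(T)=(1-\beta)2^Je_0=(1-\beta)\frac{1-\sigma}2 .$$

The tree has $k2^{J-j}$ candidate tests of height $j$, and fewer than $kN$ tests in all. By (3) and (5),

$$|T|\le\frac{100s}J+3dkN\le\frac{100s}J+2k^{5/4}\le\frac{101s}J .$$

Let $Z^a$ be the value of $Z_\emptyset$ on the view at exit $a$, and let $\bar Z$ be the average of the $Z^a$. By Lemma 1, the view at a uniformly chosen exit is within distance $1/k$ of the reference view. Hence $E\bar Z\le EZ_\emptyset+\sigma/k\le0.01\sigma/J$. So $\bar Z\le\sigma/(2J)$ with probability at least $0.98$.

On the examples reaching exit $a$, the tree $P(T,S)$ is either constant or equal to the local output. In both cases its error under $M_\emptyset(\theta^a)$ is at least $e_J-Z^a$, by Lemma 7. When $\bar Z\le\sigma/(2J)$, formulas (4) and (6) give

$$\epsilon(P(T,S))-\epsilon(T)\ge(1-\beta)\left(\frac\sigma2-g_J-\bar Z\right)\ge\frac\sigma2-\frac\sigma J-\frac\sigma{2J}-\beta\ge\left(\frac12-\frac2J\right)\sigma .$$

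This event and $T\in T(\mathcal H,S)$ hold together with probability greater than $0.9$. Fixing the settings by averaging proves (b). $\square$

## 5 A Matching Bound and Algorithm

We now show that the factor $\sqrt{\log n}$ cannot be increased. For an internal node $v$, call the child receiving more of the sample *heavy* and the other *light*, breaking ties arbitrarily. Let $\nu_v$ be the number of examples reaching the light child. The following bound charges each predicate once, against $\nu_v$. Its proof combines description lengths with chaining, as Audibert and Bousquet [AB07] do for general classes.

**Theorem 8** *For every coded class and every $D$, with probability at least $1-\delta$, all trees $T$ satisfy*

$$\epsilon(T)\le\hat\epsilon(T)+\frac8m\sum_{v\ \mathrm{internal}}\left(\sqrt{\|v\|\nu_v}+\|v\|\right)+5\sqrt{\frac{6+\ln(1/\delta)}m}.\qquad(10)$$

*The right side is fully compositional. Its middle term is at most $8\sqrt{|T|\log|T|/m}+8|T|/m$.*

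**Proof:** Put $t=6+\ln(1/\delta)$. We may assume $t\le m/4$, since otherwise the right side exceeds 1. Let $\lambda_0$ be the largest integer power of 2 that is at most $\sqrt{t/m}$. Let $\lambda_i=2^i\lambda_0$ for $0\le i\le q$, where $\lambda_q=1/2$.

Write $\Gamma(U)=m(\epsilon(U)-\hat\epsilon(U))$, and let $\mathrm{dis}(U,U')$ be the number of examples in $S$ on which $U$ and $U'$ disagree. We apply Lemma 2 to losses and to differences of losses. By the Kraft inequality and $\sum_{i\ge0}e^{-i-1}<1$, with probability at least $1-\delta$ the following hold for all trees $U,U'$ and all $1\le i\le q$.

$$\Gamma(U)\le\lambda_0m+\frac{|U|+1+\ln(1/\delta)}{\lambda_0}$$

$$\Gamma(U)-\Gamma(U')\le\lambda_i\,\mathrm{dis}(U,U')+\frac{|U|+|U'|+i+1+\ln(1/\delta)}{\lambda_i}$$

Given $T$, put $w_v=\min(1/2,\sqrt{\|v\|/\nu_v})$, with $w_v=1/2$ if $\nu_v=0$. Let $U_i$ be obtained from $T$ by bypassing every node with $w_v>\lambda_i$, sending all instances to the child that is heavy in $T$. Then $U_q=T$, and

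$$|U_i|\le2+\sum_{v:\,w_v\le\lambda_i}\|v\|,\qquad\mathrm{dis}(U_i,U_{i-1})\le\sum_{v:\,w_v>\lambda_{i-1}}\nu_v .$$

For the second inequality, consider an example whose path in $T$ takes the heavy branch at every node with $w_v>\lambda_{i-1}$. It reaches the same leaf in $T$, $U_i$ and $U_{i-1}$.

Adding the bounds on $\Gamma(U_0)$ and on the differences $\Gamma(U_i)-\Gamma(U_{i-1})$ gives

$$\begin{aligned}\Gamma(T)&\le\lambda_0m+\sum_{i=0}^q\frac{i+5+\ln(1/\delta)}{\lambda_i}+\sum_v\left(\nu_v\sum_{i:\,\lambda_i<2w_v}\lambda_i+2\|v\|\sum_{i:\,\lambda_i\ge w_v}\frac1{\lambda_i}\right)\\ &\le\lambda_0m+\frac{2t}{\lambda_0}+4\sum_v\left(\nu_vw_v+\frac{\|v\|}{w_v}\right)\\ &\le5\sqrt{tm}+8\sum_v\left(\sqrt{\|v\|\nu_v}+\|v\|\right).\end{aligned}$$

This proves (10). Apart from its constant term, the right side is a sum of one term per node, each depending only on $m$, on the predicate or label of the node, and on $S_v$. So it is fully compositional.

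A light branch at least halves the sample. An example ending at leaf $\ell$ therefore takes at most $\log(m/|S_\ell|)$ light branches. Entropy is at most the logarithm of the number of outcomes, and $T$ has at most $|T|$ leaves. Summing over the nonempty leaves gives

$$\sum_v\nu_v\le\sum_\ell|S_\ell|\log\frac m{|S_\ell|}\le m\log|T| .$$

The last claim now follows from the Cauchy–Schwarz inequality. $\square$

For comparison, take a decision list with $r$ equally loaded leaves and predicates of $b$ bits, where $rb\le m$. With the whole tree as root fragment, the penalty of [MM00] is at least of order $r\sqrt{b/m}$. For fixed $\delta$, the penalty in (10) is of order $\sqrt{rb/m}$.

One bottom-up pass minimizes (10) over the prunings of $T$. Let $\mathtt{minority}(v)$ be the smaller of the two label counts in $S_v$. At a leaf put $\mathtt{cost}(v)=\mathtt{minority}(v)$. At a node with children $v_0$ and $v_1$ put

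$$\mathtt{cost}(v)=\min\left\{\mathtt{minority}(v),\ \ \mathtt{cost}(v_0)+\mathtt{cost}(v_1)+8\left(\sqrt{\|v\|\nu_v}+\|v\|\right)\right\}.$$

Let $P^*$ keep $v$ when the second term is smaller, and otherwise use the majority label. Once the label counts are known, this takes a constant number of arithmetic operations per node.

**Corollary 9** *The pruner $P^*$ is local, and $\mathrm{reg}_{P^*}(n,m)=O(\sqrt{(n\log n)/m})$ for all $2\le n\le m$.*

**Proof:** The value $\mathtt{cost}(v)$ depends only on $T_v$ and $S_v$. By induction it is the minimum, over prunings of $T_v$, of the number of training errors plus the node charges. So $P^*$ minimizes (10). Apply (2) and Theorem 8 with $\delta=1/4$. $\square$

The pruner $P^*$ uses neither the path nor $m$, although Theorem 3 allows both.

## 6 Conclusions

For predicates with codes of varying length, the compositionality that Mansour and McAllester obtain near the root cannot be extended to every node at a constant-factor cost. A deterministic local pruner, or a fully compositional bound, that serves all sizes $n$ at once must lose a factor of order $\sqrt{\log n}$ at some sizes. A single bottom-up pass loses no more than this. The lower bound does not cover codes of equal length, learners that choose their own predicates, or pruners that use information from outside the subtree, such as the sample sizes at ancestors or a cross-validated parameter.
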